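# An Elementary Derivation of Bethel's Multivariate Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel (1989) expressed the least-cost stratified allocation under several variance constraints in terms of normalized Lagrangian multipliers $\alpha_j^*$. In that model costs are linear, sample sizes are continuous and unbounded, and finite population corrections are ignored. This paper proves the formula, along with the existence and uniqueness of the optimum $x^*$ and the existence of the multipliers, from the Cauchy-Schwarz inequality and the compactness of the simplex. The proof uses no derivatives and no result from convex programming. Its one substantive step also shows that Bethel's algorithm, with exact line searches, converges. The shadow price formula $-2\alpha_k^*g(x^*)/v_k$, where $g$ is the cost and $v_k$ the $k$-th precision bound, is proved wherever the derivative exists, which is exactly where $\alpha_k^*$ is unique. One-sided derivatives are given in all cases.

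KEY WORDS: Cauchy-Schwarz inequality; Shadow prices; Stratified sampling; Surrogate constraints.

## 1. INTRODUCTION

For one study variable, the best division of a sample among strata goes back to Neyman (1934), and Stuart (1954) derived it from the Cauchy-Schwarz inequality. For several variables, Dalenius (1957), Kokan (1963), and Kokan and Khan (1967) minimized cost subject to a bound on each variance. Bethel (1989) showed that the solution is the univariate allocation for a weighted average of the constraints, the weights being normalized Lagrangian multipliers. From this he obtained shadow prices and an algorithm. That algorithm and the one of Chromy (1987) remain in use (Ballin and Barcaroli 2026).

Bethel's proof takes the existence of an optimum from Kokan and Khan and the existence of multipliers from Kuhn and Tucker (1951). It then uses the gradient inequality for convex functions to reach the univariate case. The last step can be shortened, and strong duality can replace the Kuhn-Tucker theorem (Boyd and Vandenberghe 2004, Chapter 5), but the multipliers then still come from a general theorem resting on the separation of convex sets. Recent work on related allocation problems also relies on the Kuhn-Tucker conditions (Wesołowski, Wieczorkowski, and Wójciak 2022; Wójciak 2023).

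This paper obtains the weights directly. If the allocation for a weighted average violates a constraint, then moving a little weight to that constraint raises the cost. Hence the most expensive weighted average violates no constraint, and it solves the problem.

The ideas involved have precedents. Choosing the most demanding average of the constraints is the principle of surrogate duality (Glover 1968, 1975; Luenberger 1968; Greenberg and Pierskalla 1970). Perturbing a maximizer and following the corresponding minimizer is a classical way to prove minimax theorems (Ekeland and Temam 1976, Chapter VI). The argument in Section 4 is an envelope argument of the kind given by Danskin (1966). The rise in cost itself appears in Bethel's Section 5, where it is derived by Taylor expansion after the allocation formula has been established. The contribution here is to prove that fact first, in a few lines, and to deduce the formula and the convergence of the algorithm from it. None of these earlier results is assumed.

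## 2. THE ALLOCATION MODEL

There are $I$ strata and $J$ variables. Stratum $i$ has population share $W_i$, unit cost $c_i>0$ and sample size $n_i$, and variable $j$ has variance $S_{ij}^2$ within it. The precision requirements are $\sum_i W_i^2S_{ij}^2/n_i\le v_j^2$, with $v_j>0$. Put $x_i=1/n_i$, and let $a_j$ be the vector with components $a_{ij}=W_i^2S_{ij}^2/v_j^2\ge0$. The problem is

$$
\begin{aligned}
&\text{Minimize} && g(x)=\sum_{i=1}^I c_i/x_i\\
&\text{subject to} && a_j'x\le1\quad(1\le j\le J),\qquad x>0.
\end{aligned}\tag{1}
$$

As in Bethel's formula, an unsampled stratum has $x_i=\infty$, with the conventions $c_i/\infty=0$ and $0\cdot\infty=0$. A zero vector $a_j$ imposes no constraint and has multiplier and shadow price zero, so such vectors are discarded. Any other pattern of zeros among the $a_{ij}$ is allowed.

Let $\Delta$ be the simplex of weights $\alpha=(\alpha_1,\dots,\alpha_J)'$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Let $\delta_k\in\Delta$ put all its weight on $k$. Write $\bar a(\alpha)=\sum_j\alpha_ja_j$. Every feasible $x$ satisfies the averaged constraint $\bar a(\alpha)'x\le1$.

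## 3. THE OPTIMUM ALLOCATION

Consider first a single averaged constraint. For $\alpha\in\Delta$ define

$$
G(\alpha)=\Big(\sum_{i=1}^I\sqrt{c_i\,\bar a_i(\alpha)}\Big)^2,\qquad
\tilde x_i(\alpha)=\sqrt{\frac{c_i}{G(\alpha)\,\bar a_i(\alpha)}},\tag{2}
$$

with $\tilde x_i(\alpha)=\infty$ if $\bar a_i(\alpha)=0$. The function $G$ is positive and continuous. Each $\tilde x_i(\alpha)$, and hence each $a_j'\tilde x(\alpha)$, is continuous as a function from $\Delta$ to $(0,\infty]$. Substitution gives

$$
g(\tilde x(\alpha))=G(\alpha),\qquad \bar a(\alpha)'\tilde x(\alpha)=1.\tag{3}
$$

Whenever $\bar a(\alpha)'x$ is finite, the Cauchy-Schwarz inequality for the numbers $\sqrt{c_i/x_i}$ and $\sqrt{\bar a_i(\alpha)x_i}$ reads

$$
G(\alpha)\le g(x)\;\bar a(\alpha)'x.\tag{4}
$$

Thus every feasible $x$ costs at least $G(\alpha)$. If it costs exactly $G(\alpha)$, then $\bar a(\alpha)'x=1$ and (4) is an equality. This forces $c_i/x_i=G(\alpha)\bar a_i(\alpha)x_i$ for all $i$, that is, $x=\tilde x(\alpha)$. Consequently,

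$$
\text{if }\tilde x(\alpha)\text{ is feasible, it is the unique solution of (1).}\tag{5}
$$

It remains to find weights for which $\tilde x(\alpha)$ is feasible. The key fact is that

$$
a_k'\tilde x(\alpha)>1\quad\Longrightarrow\quad G\big((1-t)\alpha+t\delta_k\big)>G(\alpha)\ \text{ for all small }t>0.\tag{6}
$$

To prove it, put $\beta=(1-t)\alpha+t\delta_k$ and $y=\tilde x(\beta)$. By continuity, $a_k'y>1$ for small $t$. By (3),

$$
(1-t)\,\bar a(\alpha)'y+t\,a_k'y=1,
$$

so $\bar a(\alpha)'y<1$. Then (4) gives $G(\alpha)<g(y)=G(\beta)$, which is (6).

Since $\Delta$ is compact, the set $M$ of maximizers of $G$ is nonempty and compact. For $\alpha^*\in M$, (6) shows that $\tilde x(\alpha^*)$ violates no constraint, so (5) applies. This proves the main result.

*Problem (1) has a unique solution $x^*$, of cost $g(x^*)=\max_\Delta G$, and for every $\alpha^*\in M$,*

$$
x_i^*=\sqrt{c_i}\Bigg/\left(\sqrt{\sum_{j=1}^J\alpha_j^*a_{ij}}\ \sum_{l=1}^I\sqrt{c_l\sum_{j=1}^J\alpha_j^*a_{lj}}\right),\tag{7}
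$$

*where $x_i^*=\infty$ if $\sum_j\alpha_j^*a_{ij}=0$.*

This is Bethel's formula (9). To check that the weights are also the same, recall that Lagrangian multipliers for (1) are numbers $\lambda_j\ge0$ satisfying

$$
c_i/(x_i^*)^2=\sum_{j=1}^J\lambda_ja_{ij}\ \text{ for all }i,\qquad
\lambda_j(a_j'x^*-1)=0\ \text{ for all }j.\tag{8}
$$

Given $\alpha^*\in M$, take $\lambda=g(x^*)\alpha^*$. The first condition is then (2). The second holds because the nonnegative numbers $\alpha_j^*(1-a_j'x^*)$ sum to zero, by (3).

Conversely, let $\lambda$ satisfy (8). Multiplying the first condition by $x_i^*$ and summing gives $g(x^*)=\sum_j\lambda_ja_j'x^*=\sum_j\lambda_j$. So $\alpha=\lambda/g(x^*)$ lies in $\Delta$, and (2) gives $G(\alpha)=(\sum_ic_i/x_i^*)^2/g(x^*)=g(x^*)$. Thus *$M$ is exactly the set of normalized Lagrangian multipliers, and inactive constraints have weight zero.*

Bethel's scaling rule is immediate. For $m>0$, the map $x\mapsto mx$ carries the feasible set of (1) onto that of the constraints $a_j'x\le m$, and it divides all costs by $m$. So $mx^*$ is optimal when every variance bound is multiplied by $m$.

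## 4. SENSITIVITY OF THE MINIMUM COST

Replace $v_k^2$ by $(1+s)v_k^2$, where $s>-1$, and let $C(s)$ be the new minimum cost. This divides $a_k$ by $1+s$. Multiplying $\alpha_k$ by $1+s$ and renormalizing is a bijection of $\Delta$, so the weighted averages for the new problem are exactly the vectors $\bar a(\alpha)/(1+s\alpha_k)$, $\alpha\in\Delta$. By Section 3,

$$
C(s)=\max_{\alpha\in\Delta}\frac{G(\alpha)}{1+s\alpha_k}.\tag{9}
$$

Let $\alpha(s)$ attain this maximum, and let $\alpha^*\in M$. Since $G(\alpha(s))\le C(0)=G(\alpha^*)$,

$$
s\,\alpha_k(s)\ \le\ \frac{C(0)}{C(s)}-1\ \le\ s\,\alpha_k^*.\tag{10}
$$

As $s\to0$, it follows that $C(s)\to C(0)$. Then $G(\alpha(s))=(1+s\alpha_k(s))C(s)\to C(0)$, so every limit point of $\alpha(s)$ belongs to $M$.

Let $p_k$ and $q_k$ be the least and greatest values of $\alpha_k^*$ on $M$. All limit points of $\alpha_k(s)$ lie in $[p_k,q_k]$. Divide (10) by $s$, choosing $\alpha_k^*=p_k$ when $s>0$ and $\alpha_k^*=q_k$ when $s<0$. The quotient $(C(0)-C(s))/(sC(s))$ is squeezed to $p_k$ from the right and to $q_k$ from the left. The new bound $w=v_k\sqrt{1+s}$ satisfies $s/(w-v_k)\to2/v_k$, so the right and left derivatives of the minimum cost are

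$$
\frac{\partial^+g(x^*)}{\partial v_k}=-2\frac{p_k}{v_k}\,g(x^*),\qquad
\frac{\partial^-g(x^*)}{\partial v_k}=-2\frac{q_k}{v_k}\,g(x^*).\tag{11}
$$

Hence *the partial derivative exists if and only if $\alpha_k^*$ is the same for all $\alpha^*\in M$, and then*

$$
\frac{\partial g(x^*)}{\partial v_k}=-2\frac{\alpha_k^*}{v_k}\,g(x^*).\tag{12}
$$

The condition holds, for instance, when the vectors $a_j$ of the active constraints are linearly independent, since (8) then determines $\lambda$. Bethel obtains (12) by differentiating with the multipliers held fixed, and states it without a condition. Section 6 shows that the derivative can fail to exist, so the condition cannot be dropped. In every case, raising $v_k$ by a small fraction $\pi$ lowers the cost by the fraction $2\pi p_k+o(\pi)$.

## 5. CONVERGENCE OF THE ALGORITHM

Bethel's algorithm can be stated as follows.

1. Choose any $\alpha^{(1)}\in\Delta$, for example $\delta_1$.
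2. Given $\alpha^{(n)}$, choose $k$ to maximize $a_k'\tilde x(\alpha^{(n)})$. Stop if this maximum is at most 1.
3. Otherwise let $\alpha^{(n+1)}$ maximize $G$ on the closed segment from $\alpha^{(n)}$ to $\delta_k$, and return to Step 2.

The numerical stopping tolerance, which only truncates the sequence, is omitted. If the algorithm stops, then $\tilde x(\alpha^{(n)})=x^*$ by (5).

Suppose it does not stop. Let $\alpha$ be any limit point of the weights, and take a subsequence converging to $\alpha$ on which Step 2 always selects the same $k$. The whole sequence $G(\alpha^{(n)})$ is nondecreasing, so it is bounded above by $G(\alpha)$. Along the subsequence, for all $t\in[0,1]$ and all $j$,

$$
G\big((1-t)\alpha^{(n)}+t\delta_k\big)\le G(\alpha^{(n+1)})\le G(\alpha),\qquad
a_j'\tilde x(\alpha^{(n)})\le a_k'\tilde x(\alpha^{(n)}).
$$

Pass to the limit. The first relation and (6) give $a_k'\tilde x(\alpha)\le1$, and the second then shows that $\tilde x(\alpha)$ is feasible. By (5) and (3), $\tilde x(\alpha)=x^*$ and $\alpha\in M$. Since $\Delta$ is compact and $\tilde x$ is continuous, *$\tilde x(\alpha^{(n)})\to x^*$, and every limit point of the weights is a vector of normalized multipliers.*

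## 6. EXAMPLE

Take two strata with $c_1=c_2=1$ and three variables with

$$
a_1=(40,10)',\qquad a_2=(10,40)',\qquad a_3=(25,25)'.
$$

The components of $\bar a(\alpha)$ always sum to 50, so $G(\alpha)=50+2\sqrt{\bar a_1(\alpha)\bar a_2(\alpha)}\le100$, with equality exactly when $\alpha_1=\alpha_2$. Table 1 shows the algorithm reaching the optimum after one line search.

**Table 1.** Iterations for the Two-Stratum Example.

| Iteration | Weights | Sample sizes | $a_1'\tilde x$ | $a_2'\tilde x$ | $a_3'\tilde x$ | Cost |
|---|---|---|---|---|---|---|
| 1 | (1, 0, 0) | (60, 30) | 1 | 1.5 | 1.25 | 90 |
| 2 | (1/2, 1/2, 0) | (50, 50) | 1 | 1 | 1 | 100 |

Here $p_3=0$ and $q_3=1$, so by (11) the minimum cost has no derivative with respect to $v_3$. This can be confirmed directly. The third constraint is the average of the other two, so relaxing it saves nothing, and $C(s)=100$ for $s\ge0$. For $s<0$ its own optimum satisfies the other two constraints, and $C(s)=100/(1+s)$. The algorithm reports $\alpha_3^*=0$, yet any tightening of the third bound raises the cost at a positive rate.

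## 7. DISCUSSION

The proof of the allocation formula uses inequality (4) twice. The first use shows that a feasible $\tilde x(\alpha)$ is optimal, and the second that an infeasible one is not the most expensive. The existence of the optimum and of the multipliers, which the original proof imports, are conclusions of the argument.

One could also avoid the Kuhn-Tucker theorem by differentiating $G$ at its maximum. That requires computing the gradient, and it needs a separate argument at weights where some $\bar a_i(\alpha)$ vanishes and the square root is not differentiable. Such weights arise whenever a constraint concerns a domain that omits some strata. The proof of (6) needs neither step.

The results concern model (1). Integer sample sizes and bounds on stratum sample sizes lie outside it. No claim is made about the algorithm's rate of convergence, which Bethel treats heuristically, or about Chromy's iteration.
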